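\documentclass[12pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\sI}{\mathcal{I}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eps}{\epsilon}
\newenvironment{proof}{\par\noindent{\sl Proof:}\enspace}{\quad\nobreak$\Box$\medbreak}

\begin{document}

\title{Sums of independent Hermitian matrices and the limits of bounded-width formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well the norm of a sum of independent, finitely valued random matrices can be estimated by a formula of bounded width, that is, one that treats indices symmetrically and keeps boundedly many of them in use at a time. For $n$ rank-one summands, not necessarily identically distributed, Rudelson's method leaves a factor $\ln n$ between the upper and lower estimates. We show that the smallest possible factor is $\sqrt{\ln n}$. For symmetrically distributed $d\times d$ summands with deterministic squares, no such formula improves on the factor $\sqrt{\ln d}$ of the noncommutative Khintchine inequality. For Rademacher and Gaussian series, every such formula loses at least $(\ln d)^{1/4}$. All three statements concern the worst case and hold up to powers of the iterated logarithm.
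\end{abstract}

\section{Introduction}

The subject of this note is the accuracy of explicit estimates for the operator norm of a random sum. The basic example is
$$Z\equiv\sum_{i=1}^n\eps_iA_i,$$
where the $A_i$ are deterministic $d\times d$ Hermitian matrices and the $\eps_i$ are i.i.d.\ Rademacher or standard Gaussian variables. If $\sigma^2\equiv\|\sum_iA_i^2\|$, then
\begin{equation}\label{eq:nck}
\sigma\leq(\E\|Z\|^2)^{1/2}\leq(\sqrt{2\ln(2d)}+\sqrt2)\,\sigma.
\end{equation}
The upper bound is Oliveira's form \cite[Theorem 1]{Oliveira} of the inequality of Lust-Piquard and Pisier \cite{LPP}. Rudelson \cite{Rudelson} applied that inequality to $S\equiv\sum_{i=1}^nY_iY_i^*$, where the $Y_i$ are independent random vectors. His method gives
\begin{equation}\label{eq:rudelson}
c\,(\sigma_S+R)\leq(\E\|S-\E S\|^2)^{1/2}\leq C\,(\sqrt L\,\sigma_S+L\,R),
\end{equation}
where $\sigma_S^2\equiv\|\E(S-\E S)^2\|$, $R^2\equiv\E\max_i\|Y_iY_i^*-\E Y_iY_i^*\|^2$ and $L\equiv\ln(3d)$; see \cite{TroppExpected}. By working in the span of the sample, as in \cite[Lemma 1]{Oliveira}, one may also take $L=\ln(3n)$. The $Y_i$ need not have a common law.

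Oliveira asked when the logarithm can be dropped, and whether the general argument can be refined so as to recognize such cases. Several refinements are now known \cite{TroppSecond,BBvH,BrvH,BKNPW}, each of them sharp on a large class of examples. For Gaussian matrices with independent entries there is even a formula that is always correct up to constants \cite{LvHY}. We show that this last result has no analogue of bounded width for general sums, and we measure the unavoidable loss.

Informally, a {\em formula of width $k$} is built from the entries and probabilities of the values of the summands, using arbitrary functions together with sums, products and maxima over indices. It may be infinitely long, but at most $k$ indices may be in use at any moment, and it may not refer to the way the indices are numbered. Section~\ref{sec:formulas} has the definition. The parameter $\sigma$, the covariance parameter and the free norm of \cite{BBvH}, and the parameter of \cite{BKNPW} all have width at most $6$.

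Call two families of summands {\em $k$-indistinguishable} if all formulas of width $k$ agree on them. Say that they {\em match to order $k$} if, for each $i$, the entries of their $i$-th summands have the same joint moments up to order $k$. Our main result is the following example.

\begin{theorem}[proven in Section~\ref{sec:rankone}]\label{thm:rankone}
Fix $k\geq1$. For all large $n$ there are two families $\{Y_i\}_{i=1}^n$ and $\{Y'_i\}_{i=1}^n$ of independent, finitely valued random vectors in the unit ball of $\R^{2n}$ that are $k$-indistinguishable and match to order $k$, and whose sums $S=\sum_iY_iY_i^*$ and $S'=\sum_iY'_iY_i'^*$ satisfy $\|\E S\|=\|\E S'\|=1$,
$$\P\left(\|S-\E S\|\geq\frac{\sqrt{\ln n}}{\ln\ln n}\right)\geq\frac12\quad\mbox{and}\quad\|S'-\E S'\|\leq(\ln\ln n)^4\mbox{ surely}.$$
\end{theorem}

Thus a universally valid upper bound of bounded width must overestimate the deviation of $S'$ by $(\ln n)^{1/2-o(1)}$. This remains so if the bound may also use arbitrary functions of the first $k$ moments, such as weak variances or $L^k$--$L^2$ equivalence constants for even $k$.

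The exponent $1/2$ is optimal. To see this, let $\{\tilde Y_i\}$ be an independent copy of $\{Y_i\}$. The matrix $Y_iY_i^*-\tilde Y_i\tilde Y_i^*$ has at most one positive eigenvalue. Write its positive part as $\lambda_iu_iu_i^*$, where $|u_i|=1$ if $\lambda_i>0$ and $u_i=0$ otherwise. Define
$$V\equiv\sum_{i=1}^n\lambda_i^2u_iu_i^*,\qquad\kappa_i\equiv(u_i,Vu_i),$$
and let $\Gamma^2$ be the infimum of all $t>0$ such that
\begin{equation}\label{eq:Gamma}
\|\E V\|\leq t\quad\mbox{and}\quad\sum_{i=1}^n\E\left[\min\{\lambda_i^2,t\}\,(\kappa_i-t)_+\right]\leq t^2.
\end{equation}
Given $(Y_i,\tilde Y_i)$, the variable $\kappa_i$ is a sum of independent scalars. No norm of a random matrix appears in (\ref{eq:Gamma}).

\begin{theorem}[proven in Section~\ref{sec:upper}]\label{thm:upper}
The quantity $\Gamma$ is a formula of width $5$. For all independent, finitely valued random vectors $Y_1,\dots,Y_n$ in $\C^d$,
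$$\frac{\Gamma}{10}\leq(\E\|S-\E S\|^2)^{1/2}\leq C\sqrt{\ln(3n)}\;\Gamma.$$
\end{theorem}

So for each fixed $k\geq5$, the best worst-case ratio of a two-sided estimate of width $k$ lies between $\sqrt{\ln n}/(2(\ln\ln n)^5)$ and $C\sqrt{\ln n}$ when $n$ is large. The exponent of the logarithmic gap in (\ref{eq:rudelson}) can be halved, and it cannot be lowered further.

Without the restriction on the rank, the exponent in (\ref{eq:nck}) cannot be lowered at all. By conditioning, (\ref{eq:nck}) holds for $Z=\sum_iX_i$ with $\sigma^2=\|\sum_iX_i^2\|$ whenever the $X_i$ are independent, Hermitian, symmetrically distributed and have deterministic squares. In this class $\sigma$ is already the best formula, up to powers of $\ln\ln d$.

\begin{theorem}[proven in Section~\ref{sec:general}]\label{thm:general}
Fix $k\geq1$. For all large $d$ there are two families $\{X_i\}$ and $\{X'_i\}$ of independent, finitely valued, symmetrically distributed $d\times d$ real symmetric matrices with the following properties. They are $k$-indistinguishable and match to order $k$. The squares $X_i^2=X_i'^2$ are deterministic and $1/2\leq\|\sum_iX_i^2\|\leq1$. Finally,
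$$\P\left(\Big\|\sum_iX_i\Big\|\geq\frac{\sqrt{\ln d}}{\ln\ln d}\right)\geq\frac12\quad\mbox{and}\quad\Big\|\sum_iX'_i\Big\|\leq(\ln\ln d)^2\mbox{ surely}.$$
\end{theorem}

For Rademacher and Gaussian series we obtain a smaller exponent, but we can let the width grow. We can also prescribe the weak variance
$$\sigma_*^2\equiv\max_{|x|=|y|=1}\sum_i|(x,A_iy)|^2,$$
whose definition involves an optimization that our formulas do not provide.

\begin{theorem}[proven in Section~\ref{sec:series}]\label{thm:series}
Let $d$ exceed a universal constant and let $1\leq k\leq\ln d/(\ln\ln d)^3$. There are two $k$-indistinguishable lists $\{A_i\}$ and $\{A'_i\}$ of real symmetric $d\times d$ matrices, both with $1/2\leq\sigma^2\leq1$ and $\sigma_*=1/\ln d$, such that for Rademacher or standard Gaussian $\eps_i$,
$$\E\Big\|\sum_i\eps_iA_i\Big\|\geq\frac{c}{\sqrt{\ln\ln d}}\left(\frac{\ln d}{k}\right)^{1/4}\quad\mbox{and}\quad\E\Big\|\sum_i\eps_iA'_i\Big\|\leq C\ln\ln d.$$
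\end{theorem}

In particular, estimating $\E\|Z\|$ up to a constant requires width at least $\ln d/(\ln\ln d)^7$ for large $d$, even among series with $\sigma_*\leq\sigma/\sqrt{\ln d}$. For those series width $O(\ln d)$ suffices. Indeed, concentration of measure shows that $\E\|Z\|$ is comparable to $(\E\tr Z^{2p})^{1/2p}$ with $p=\lceil\ln d\rceil$, which has width at most $2p+3$.

The closest earlier result is due to Bandeira, Boedihardjo and van Handel \cite[Section 8]{BBvH}. They exclude bounds of the form $C(\sigma+\sigma_{**}(\ln d)^\beta)$ in which $\sigma_{**}$ is subadditive, is invariant under unitary conjugation and under tensoring with an identity, and is small for Wigner matrices. Their theorem and ours do not imply each other. Theirs allows parameters defined by any optimization, while ours needs none of their axioms and applies, for instance, to the non-subadditive parameter of \cite{BKNPW}. Tropp \cite{TroppExpected} showed by examples that the two particular parameters in (\ref{eq:rudelson}) cannot give much more for general summands.

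Our lower bounds borrow from finite model theory. Width is a version of the number of variables in counting logic, or of the Weisfeiler--Leman dimension; see \cite{GeertsReutter} for a formulation by tensor expressions. Hiding a global property in locally removable signs is the idea of Cai, F\"urer and Immerman \cite{CFI}. Atserias and Dawar \cite{AtseriasDawar} used it to prove inapproximability for systems of parity equations, and Theorem~\ref{thm:series} encodes such a system in a matrix series. Theorem~\ref{thm:upper} builds on the estimates of random submatrices by column norms in \cite{RV,TroppSub}.

We end this introduction with two questions that we have not settled. First, for Rademacher and Gaussian series the best exponent of $\ln d$ at bounded width lies in $[1/4,1/2]$. What is it? Second, the vectors in Theorem~\ref{thm:rankone} are not identically distributed. Can a formula do better than Theorem~\ref{thm:upper} for i.i.d.\ vectors?

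\section{Preliminaries}

The letters $c,C$ denote positive universal constants. If $b$ is a $\pm1$-valued function and $F$ is a subset of its domain, we write $b(F)\equiv\prod_{e\in F}b(e)$. Subsets of a given set form a group under symmetric difference, and $F\mapsto b(F)$ is a character of this group.

In all our examples a vertex $u$ of some graph owns two coordinates, $(u,+1)$ and $(u,-1)$. We set
$$f_u\equiv(e_{(u,+1)}-e_{(u,-1)})/\sqrt2.$$
These vectors are orthonormal, and exchanging the two coordinates of $u$ changes the sign of $f_u$.

\subsection{Formulas}\label{sec:formulas}

A {\em model} is a family of $n$ independent, finitely valued random vectors in $\C^d$ or random $d\times d$ matrices. A list of deterministic matrices is a special case. If $\Omega_i$ is the set of values of the $i$-th member, the {\em index set} of the model is the disjoint union
$$\sI\equiv\{1,\dots,d\}\sqcup\{1,\dots,n\}\sqcup\Omega_1\sqcup\dots\sqcup\Omega_n.$$
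Its elements are of three kinds: coordinates, labels and outcomes. An {\em expression of width $k$} assigns a value, in an arbitrary set, to each model and each $z=(z_1,\dots,z_k)\in\sI^k$. Expressions are generated by three rules.
\begin{enumerate}
\item The {\em basic} expressions are: the kind of $z_a$; whether $z_a=z_b$; whether the outcome $z_a$ belongs to the label $z_b$; the probability of the outcome $z_a$; and the entry of the outcome $z_a$ in position $z_b$, or $(z_b,z_c)$ for matrices. They take a default value when the kinds do not fit.
\item Any function of any family of expressions, finite or not, is an expression.
\item Given an expression and $a\leq k$, the multiset of its values as $z_a$ runs over $\sI$ is an expression.
\end{enumerate}
A {\em formula of width $k$} is a real-valued expression of width $k$ that does not depend on $z$.

Rules 2 and 3 provide sums, products, maxima, decreasing rearrangements and limits. Two matrices indexed by $r$-tuples can be multiplied using $3r$ indices. Taking traces of powers, one obtains the spectrum of a Hermitian matrix of this kind with no further indices. This covers $\sigma$, the norm of the covariance matrix of $Z$ used in \cite{BBvH}, and the top eigenvalue of the block matrix $(A_jA_i)_{i,j}$ used in \cite{BKNPW}. The free norm of \cite{BBvH} is $\lim_j(\tr M_{2j})^{1/2j}$, where $M_0=I$, $M_1=0$ and $M_{j+2}=\sum_{l=0}^j\sum_iA_iM_lA_iM_{j-l}$, so it is covered too.

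\subsection{A criterion for indistinguishability}

Consider two models whose index sets are identified with one set $\sI$, and partition $\sI$ into {\em sites}. A {\em local map} consists of a set of at most $k$ sites, called its domain, and a permutation of each of them. The next fact is a form of Hella's bijective pebble game \cite{Hella}.

\begin{proposition}\label{prop:game}
Suppose that some local maps, including the empty one, are declared admissible, and that:
\begin{enumerate}
\item[(a)] restrictions of admissible maps are admissible;
\item[(b)] an admissible map on fewer than $k$ sites has an admissible extension to any further site;
\item[(c)] if an admissible map $\varphi$ is defined at $z_1,\dots,z_k$, then every basic expression has the same value at $z$ in the first model as at $\varphi(z)$ in the second.
\end{enumerate}
Then the two models are $k$-indistinguishable.
\end{proposition}
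\begin{proof}
We show by induction that (c) holds for all expressions. Only rule 3 needs an argument. Restrict $\varphi$ to the sites of the $z_b$ with $b\neq a$. For each site $s$, choose an admissible extension $\varphi_s$ of this restriction that is defined on $s$. The permutations $\varphi_s|_s$ together form a permutation of $\sI$. By the induction hypothesis it matches the two multisets term by term. Finally, (b) gives an admissible map defined at some constant tuple $z$, so all formulas agree.
\end{proof}

The hypotheses are preserved if each model is replaced by the same number of independent copies of itself on disjoint sets of coordinates. One simply calls a local map admissible when its part in each copy is. They are also preserved if we add the same new coordinates to both models, together with the same new summands supported on them.

\subsection{Norm estimates}

The following discretization is standard; compare \cite{BiluLinial}.

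\begin{proposition}\label{prop:flat}
Let $B$ be a real $m\times m$ matrix with $|(y,Bx)|\leq\theta|x||y|$ for all $x,y\in\{0,\pm1\}^m$. Then $\|B\|\leq\theta(1+\ln m)$.
\end{proposition}
\begin{proof}
Take a unit vector $x$, ordered so that $|x_1|\geq\dots\geq|x_m|\geq x_{m+1}\equiv0$. Then $x=\sum_a(|x_a|-|x_{a+1}|)x^{(a)}$, where $x^{(a)}$ records the signs of the first $a$ entries. Moreover,
$$\sum_a(|x_a|-|x_{a+1}|)\sqrt a=\sum_a|x_a|(\sqrt a-\sqrt{a-1})\leq\Big(\sum_{a\leq m}\frac1a\Big)^{1/2}\leq\sqrt{1+\ln m}.$$
Decompose $y$ in the same way and expand $(y,Bx)$.
\end{proof}

We will combine this with Hoeffding's inequality: a sum of at most $e$ independent uniform signs exceeds $s$ in absolute value with probability at most $2\exp(-s^2/2e)$.

Now let $L\equiv\ln(3n)$. A series of $n$ rank-one matrices acts on a space of dimension at most $n$, so (\ref{eq:nck}) gives $\E\|Z\|^2\leq CL\sigma^2$ for it. If $U_1,\dots,U_n$ are independent vectors with $|U_i|^2\leq r$, symmetrization then shows that $x\equiv\E\|\sum_iU_iU_i^*\|$ satisfies $x\leq\|\sum_i\E U_iU_i^*\|+C\sqrt{Lrx}$. Hence, as in \cite{Rudelson,Oliveira},
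\begin{equation}\label{eq:chernoff}
\E\Big\|\sum_iU_iU_i^*\Big\|\leq2\,\Big\|\sum_i\E U_iU_i^*\Big\|+CLr.
\end{equation}

\section{Proof of Theorem \ref{thm:rankone}}\label{sec:rankone}

\begin{proof}[of Theorem \ref{thm:rankone}]
We may assume $k\geq2$. Let $q$ be the largest power of $2$ with $q^{kq^2+2}\leq n$. Then $q$ has order $\sqrt{\ln n/\ln\ln n}$, with constants depending on $k$, and $q\geq k$ for large $n$.

Consider the $q^2$ points and the $q^2$ non-vertical lines of the plane $\F_q^2$. Each line has $q$ points, each point lies on $q$ lines, and two lines share at most one point. Fix a nontrivial additive character $\chi:\F_q\to\{\pm1\}$ and let
$$\sC\equiv\{(\chi(p(x)))_{x\in\F_q}\,:\,p\in\F_q[x],\ \deg p<k\}.$$
This is a subgroup of $\{\pm1\}^{\F_q}$ with at most $q^k$ elements. By interpolation, it realizes every sign pattern on any $k$ coordinates. A uniform element of $\sC$ therefore has $k$-wise independent uniform entries. We regard elements of $\sC$ as functions on any line, by reading the first coordinate of a point.

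Given signs $b(\ell,u)$ for the incident pairs $u\in\ell$, define
$$Y^b_\ell\equiv\frac1{\sqrt q}\sum_{u\in\ell}b(\ell,u)\,\gamma_\ell(u)\,f_u,$$
where the $\gamma_\ell$ are independent and uniform in $\sC$. These are unit vectors, and their moments up to order $k$ do not depend on $b$. The matrix $S^b\equiv\sum_\ell Y^b_\ell(Y^b_\ell)^*$ has mean $\sum_uf_uf_u^*$, which is a projection. We need two facts.

\begin{lemma}\label{lem:planegame}
For every $b$, the models $\{Y^1_\ell\}$ (all signs equal to $+1$) and $\{Y^b_\ell\}$ satisfy the hypotheses of Proposition~\ref{prop:game}.
\end{lemma}

\begin{lemma}\label{lem:planenorm}
There is a choice of $b$ such that $\|S^b\|\leq Ck\ln^3q$ for all values of the $\gamma_\ell$.
\end{lemma}

Assume these for now, and take $b$ from Lemma~\ref{lem:planenorm}. Let $\{Y_i\}$ consist of $N\equiv q^{kq^2}$ independent copies of $\{Y^1_\ell\}$ on disjoint sets of coordinates, and form $\{Y'_i\}$ from $\{Y^b_\ell\}$ in the same way. Add zero vectors and unused coordinates to reach $n$ vectors in $\R^{2n}$. The two families match to order $k$, and they are $k$-indistinguishable by Lemma~\ref{lem:planegame}. For large $n$ we surely have
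$$\|S'-\E S'\|\leq Ck\ln^3q+1\leq(\ln\ln n)^4.$$

In one copy of the first model, the event that $\gamma_\ell\equiv1$ for all $\ell$ has probability at least $1/N$. On this event the unit vector $x\equiv q^{-1}\sum_uf_u$ satisfies $(x,Y^1_\ell)^2=1/q$ for all $q^2$ lines, so $(x,S^1x)=q$. With probability at least $1-1/e$ this happens in some copy. In that case $\|S-\E S\|\geq q-1\geq\sqrt{\ln n}/\ln\ln n$.
\end{proof}

It remains to prove the two lemmas.

\medskip
\begin{proof}[of Lemma \ref{lem:planegame}]
In both models we identify $\Omega_\ell$ with $\sC$ through the value of $\gamma_\ell$. The sites are the pairs $\{(u,\pm1)\}$, the sets $\Omega_\ell$, and the single labels. Call a local map admissible if there is a function $h:\F_q^2\to\{\pm1\}$ such that:
\begin{itemize}
\item on each pair in the domain, the map is $(u,s)\mapsto(u,h(u)s)$;
\item for each $\Omega_\ell$ in the domain, the function $\tau_\ell(u)\equiv h(u)b(\ell,u)$ on $\ell$ belongs to $\sC$, and the map is $\gamma\mapsto\tau_\ell\gamma$.
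\end{itemize}
Condition (a) is clear. For (c), only the entries need checking. If $u\in\ell$, the entry of $\gamma\in\Omega_\ell$ at $(u,s)$ in the first model is $s\gamma(u)/\sqrt{2q}$. Passing to the second model and applying the map multiplies it by $h(u)\tau_\ell(u)b(\ell,u)=1$. If $u\notin\ell$, both entries vanish.

For (b), we extend to a new pair by using the same $h$, and labels are trivial. Now take a new site $\Omega_\ell$. Call $u\in\ell$ {\em occupied} if its pair is in the domain, or if $u$ lies on a line $\ell'$ with $\Omega_{\ell'}$ in the domain. Each site of the domain accounts for at most one occupied point, so there are fewer than $k$ of them. Choose $\tau_\ell\in\sC$ equal to $h(u)b(\ell,u)$ at the occupied points. At the other points of $\ell$, redefine $h(u)\equiv\tau_\ell(u)b(\ell,u)$. This does not change the map on the old domain, and it gives the required extension.
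\end{proof}

\begin{proof}[of Lemma \ref{lem:planenorm}]
Let $B$ be the line-by-point matrix with entries $b(\ell,u)\gamma_\ell(u)$ for $u\in\ell$ and zero otherwise. Then $\|S^b\|=\|B\|^2/q$. Choose $b$ uniformly at random.

Let $x,y$ have entries in $\{0,\pm1\}$ and supports of sizes $a,a'\geq1$, and put $M\equiv\max\{a,a'\}$. For fixed $\gamma_\ell$, the number $(y,Bx)$ is a sum of at most $q\min\{a,a'\}$ independent signs. Therefore
$$\P\big(|(y,Bx)|>\theta\sqrt{aa'}\big)\leq2e^{-\theta^2M/2q}.$$
Only the $\gamma_\ell$ with $y_\ell\neq0$ matter. The number of choices for $x$, $y$ and these $\gamma_\ell$ is at most $(2q^2)^a(2q^{k+2})^{a'}\leq q^{(2k+6)M}$. With $\theta^2\equiv2q(2k+12)\ln q$, the probability of any violation is at most $q^4\cdot2q^{-6}<1$. Fix a $b$ with no violation. Proposition~\ref{prop:flat} then gives $\|B\|\leq\theta(1+2\ln q)$ for all values of the $\gamma_\ell$.
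\end{proof}

\subsection{Remarks on the construction}

The two families are easy to tell apart by drawing samples and computing norms. The theorem is therefore about formulas and not about running time. What bounded width prevents is a simultaneous choice of one outcome for each of the $q^2$ lines.

Lemma~\ref{lem:planenorm} uses the fact that every line contributes exactly one vector. If we drew i.i.d.\ vectors from the mixture of the laws of the $Y'_i$, the same vector could occur many times and the sure bound would be lost. This is why the proof does not cover identically distributed summands.

\section{A formula for rank-one operators}\label{sec:upper}

\begin{proof}[of Theorem \ref{thm:upper}]
Let $D^2\equiv\E\|S-\E S\|^2$ and $X_i\equiv Y_iY_i^*-\tilde Y_i\tilde Y_i^*$, and take independent Rademacher variables $\eps_i$. The sums $\sum_iX_i$ and $\sum_i\eps_iX_i$ have the same law, so
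$$D^2\leq\E\Big\|\sum_i\eps_iX_i\Big\|^2\leq4D^2.$$
The positive and negative parts of $X_i$ have the same law. Also, averaging $(\sum_i\eps_iX_i)^2$ over the signs gives $\sum_iX_i^2\succeq V$. It follows that
\begin{equation}\label{eq:symm}
D^2\leq4\,\E\Big\|\sum_i\eps_i\lambda_iu_iu_i^*\Big\|^2\quad\mbox{and}\quad\mu\equiv\E\|V\|\leq4D^2.
\end{equation}

{\em The upper bound.} Fix $t$ satisfying (\ref{eq:Gamma}), and put $L\equiv\ln(3n)$ and $\tau\equiv\sqrt{t/L}$. We show that $D^2\leq CLt$. Call $i$ {\em large} if $\lambda_i>\tau$ and {\em small} otherwise. Applying (\ref{eq:nck}) conditionally and then (\ref{eq:chernoff}), we get
$$\E\Big\|\sum_{i\ \rm small}\eps_i\lambda_iu_iu_i^*\Big\|^2\leq CL\,\E\Big\|\sum_{i\ \rm small}\lambda_i^2u_iu_i^*\Big\|\leq CL\,(2t+CL\tau^2)\leq CLt.$$

Let $W_i\equiv\sqrt{\lambda_i}\,u_i$ for large $i$ and $W_i\equiv0$ for small $i$. Let $G$ be the $n\times n$ Gram matrix of the $W_i$. Since $\|\sum_i\eps_iW_iW_i^*\|\leq\|G\|$, it suffices to prove $\E\|G\|^2\leq CLt$. For large $i$ we have $\min\{\lambda_i^2,t\}\geq t/L$. Hence (\ref{eq:Gamma}) gives
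\begin{equation}\label{eq:excess}
\E\sum_{i\ \rm large}\kappa_i{\bf1}_{\{\kappa_i>2t\}}\leq2\,\E\sum_{i\ \rm large}(\kappa_i-t)_+\leq2Lt.
\end{equation}

For large $i$, define the integer $l_i\geq0$ by $2^{l_i}\tau<\lambda_i\leq2^{l_i+1}\tau$, and set $l_i\equiv0$ for small $i$. Let $\omega(l',l)$ equal $1$, $1/2$ or $0$ according as $l'>l$, $l'=l$ or $l'<l$. Then $G=G_0+T+T^*$, where $G_0$ is the diagonal of $G$ and
$$T_{ji}\equiv\omega(l_j,l_i)\,W_j^*W_i\quad(j\neq i),\qquad T_{ii}\equiv0.$$
Since $\lambda_i^2\leq\kappa_i$, (\ref{eq:excess}) implies $\E\|G_0\|^2\leq2t+2Lt$.

We decouple $T$ as in \cite{BT}. For $J\subset\{1,\dots,n\}$, let $T_J$ retain the entries $T_{ji}$ with $i\in J$ and $j\notin J$. The average of $4T_J$ over all $J$ is $T$, so $\E\|T\|^2\leq16\max_J\E\|T_J\|^2$. Fix $J$, and let $\E'$ denote expectation given $\{X_j\}_{j\notin J}$. The columns of $T_J$ with $i\in J$ are conditionally independent and have the form
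$$U_i=\Theta_{l_i}B^*W_i.$$
Here $B$ has columns $\{W_j\}_{j\notin J}$, and $\Theta_l$ is the diagonal contraction with entries $\omega(l_j,l)$. Both are fixed by the conditioning, and $\|B\|^2\leq\|G\|$. Since
$$\sum_i\E\left[W_iW_i^*{\bf1}_{\{l_i=l\}}\right]\preceq\frac{\E V}{2^l\tau},$$
summing over $l$ gives
$$\Big\|\sum_{i\in J}\E'U_iU_i^*\Big\|\leq\frac{2t}{\tau}\|B\|^2=2\sqrt{Lt}\,\|B\|^2.$$
If $i,j$ are large and $l_j\geq l_i$, then $\lambda_i\leq2\lambda_j$. Therefore
$$|U_i|^2\leq2\sum_j\lambda_j^2|(u_j,u_i)|^2=2\kappa_i.$$
Apply (\ref{eq:chernoff}) conditionally to the vectors $U_i{\bf1}_{\{|U_i|^2\leq4t\}}$, and bound the remaining columns by their total squared length using (\ref{eq:excess}). The result is
$$\E\|T_J\|^2=\E\Big\|\sum_{i\in J}U_iU_i^*\Big\|\leq4\sqrt{Lt}\;\E\|G\|+CLt.$$
Thus $\E\|G\|^2\leq C\sqrt{Lt}\,(\E\|G\|^2)^{1/2}+CLt$, which implies $\E\|G\|^2\leq CLt$.

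{\em The lower bound.} We may assume $\mu>0$, since otherwise $\Gamma=0$. We use the following lemma, proven below.

\begin{lemma}\label{lem:trace}
$\E\tr(V-4\mu I)_+\leq12\mu$.
\end{lemma}

Take $t\equiv24\mu\geq\|\E V\|$ and let $V_i\equiv V-\lambda_i^2u_iu_i^*$. Then
$$\min\{\lambda_i^2,t\}(\kappa_i-t)_+\leq t\,(\lambda_i^2-4\mu)_++\lambda_i^2\,\big((u_i,V_iu_i)-4\mu\big)_+.$$
The $\lambda_i^2$ are the diagonal entries of the Gram matrix of the vectors $\lambda_iu_i$, which has the same nonzero eigenvalues as $V$. By convexity, $\sum_i(\lambda_i^2-4\mu)_+\leq\tr(V-4\mu I)_+$. So the first terms contribute at most $12\mu t$ in expectation.

For the second terms, let $\hat V$ be an independent copy of $V$. Since $V_i$ is independent of $X_i$ and $V_i\preceq V$, their expected sum is at most
$$\sum_i\E\left[\lambda_i^2\,(u_i,(\hat V-4\mu I)_+u_i)\right]=\tr\left(\E V\;\E(\hat V-4\mu I)_+\right)\leq12\mu t.$$
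Hence $t$ satisfies (\ref{eq:Gamma}), and (\ref{eq:symm}) gives $\Gamma^2\leq24\mu\leq96D^2$.

{\em The width.} Let $z_1,z_2$ stand for the values of $Y_i,\tilde Y_i$. An entry of $\lambda_i^2u_iu_i^*$ is a function of the Gram matrix of $z_1,z_2$ and of their entries at two coordinates. So $\|\E V\|$ has width $5$.

Next let $z_3,z_4$ stand for the values of $Y_j,\tilde Y_j$. The number $\lambda_j^2|(u_j,u_i)|^2$ is a function of the Gram matrix of $z_1,\dots,z_4$, which is computed by summing over a coordinate $z_5$. Now reuse $z_5$ for the label $j$. Rule 3 applied to $z_3$ and $z_4$ gives the conditional law of this number. Applied to $z_5$, it gives the multiset of these laws for $j\neq i$. Their convolution, shifted by $\lambda_i^2$, is the conditional law of $\kappa_i$. Summing over $z_1,z_2$ produces the sum in (\ref{eq:Gamma}) for every $t$, and rule 2 produces $\Gamma$.
\end{proof}

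\begin{proof}[of Lemma \ref{lem:trace}]
We use Talagrand's inequality for control by two points \cite[Theorem 3.1.1]{Talagrand}. If $A$ is an event in a finite product probability space and
$$K(x)\equiv\min_{y,y'\in A}\#\{i:x_i\notin\{y_i,y'_i\}\},$$
then $\E2^K\leq\P(A)^{-2}$.

Take $s\geq2\mu$ and $A\equiv\{\|V\|\leq s\}$, so that $\pi\equiv\P(A^c)\leq1/2$. The summands of $V$ are positive semidefinite and have rank at most one. Hence $V(x)$ is dominated by $V(y)+V(y')$ plus a matrix of rank at most $K(x)$, for suitable $y,y'\in A$. The number $N(2s)$ of eigenvalues of $V$ above $2s$ is therefore at most $K\leq2^K-1$. This gives
$$\E N(2s)\leq(1-\pi)^{-2}-1\leq6\,\P(\|V\|>s).$$
We conclude that $\E\tr(V-4\mu I)_+=2\int_{2\mu}^\infty\E N(2s)\,ds\leq12\mu$.
\end{proof}

\section{Summands of arbitrary rank}\label{sec:general}

We now replace the lines of Section~\ref{sec:rankone} by large matchings. For a set $F$ of edges, let $\partial F$ be the set of vertices of odd degree in $F$.

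\medskip
\begin{proof}[of Theorem \ref{thm:general}]
The combinatorial input is the following.

\begin{lemma}\label{lem:matchings}
Let $\nu\equiv8km$ and $r\equiv\lceil\log_2(16\nu^{4k+1})\rceil$. The complete bipartite graph $K_{m,m}$ contains disjoint matchings $E_1,\dots,E_\nu$, with at least $m^2/2$ edges in total, and there are subgroups $\sC_i\subset\{\pm1\}^{E_i}$ of size at most $2^{r+1}$ containing the constant $-1$, with the following property. If $F$ lies in a union of $k$ of the matchings, $|\partial F|\leq2k$ and $F\cap E_i\neq\emptyset$, then $\gamma(F\cap E_i)=-1$ for some $\gamma\in\sC_i$.
\end{lemma}

Given signs $b$ on the edges and independent uniform $\gamma_i\in\sC_i$, define
$$X_i^b\equiv\frac1{\sqrt m}\sum_{uv\in E_i}b(uv)\,\gamma_i(uv)\,(f_uf_v^*+f_vf_u^*).$$
These matrices are symmetrically distributed. Their squares depend on neither $b$ nor $\gamma_i$, and they add up to $m^{-1}\sum_u\deg(u)f_uf_u^*$, whose norm lies in $[1/2,1]$. The Lemma applies to all nonempty $F\subset E_i$ with $|F|\leq k$. So the entries of $\gamma_i$ are $k$-wise independent uniform signs, and the moments of $X_i^b$ up to order $k$ do not depend on $b$.

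We check Proposition~\ref{prop:game} for $\{X_i^1\}$ and $\{X_i^b\}$. The sites are the pairs $\{(u,\pm1)\}$, the sets $\Omega_i\cong\sC_i$ and the single labels. Consider a local map that multiplies by signs $h(u)$ for $u\in W$ and by elements $\tau_i\in\sC_i$ for $i\in J$. Write $E_J\equiv\bigcup_{i\in J}E_i$, and let $\tau$ be the function on $E_J$ formed by the $\tau_i$. Call the map admissible if $h$ extends to all vertices in such a way that
$$h(u)h(v)=b(uv)\tau(uv)\quad\mbox{for all }uv\in E_J.$$
Conditions (a) and (c) are immediate, and so is extension to a new vertex. By linear algebra over $\F_2$, admissibility is equivalent to
\begin{equation}\label{eq:cycles}
b(F)\,\tau(F)\,h(\partial F)=1\quad\mbox{for all $F\subset E_J$ with }\partial F\subset W.
\end{equation}
To extend to a new site $\Omega_j$, let $\sF$ be the group of all $F\subset E_J\cup E_j$ with $\partial F\subset W$. The character
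$$\psi(F)\equiv b(F)\,\tau(F\cap E_J)\,h(\partial F)$$
of $\sF$ is trivial on the sets that avoid $E_j$, by (\ref{eq:cycles}). It therefore defines a character of $\sF_j\equiv\{F\cap E_j:F\in\sF\}$. By the Lemma, no nonempty member of $\sF_j$ is annihilated by all of $\sC_j$. Hence every character of $\sF_j$ comes from an element of $\sC_j$. Choosing $\tau_j$ to represent $\psi$ gives (\ref{eq:cycles}) for $J\cup\{j\}$.

Next we choose $b$. There are at most $N\equiv2^{(r+1)\nu}$ values of $\{\gamma_i\}$, and $\ln N$ has order $m\ln m$, with constants depending on $k$. Let $B$ be the $m\times m$ matrix with entries $b(uv)\gamma_i(uv)$, so that $\|\sum_iX^b_i\|=\|B\|/\sqrt m$. For uniformly random $b$ and $x,y\in\{0,\pm1\}^m$,
$$\P\big(|(y,Bx)|>\theta|x||y|\big)\leq2e^{-\theta^2/2}.$$
Take $\theta^2\equiv2\ln(4\cdot9^mN)$. A union bound and Proposition~\ref{prop:flat} give a $b$ such that $\|\sum_iX_i^b\|=O_k(\ln^{3/2}m)$ surely. On the other hand, with probability at least $1/N$ all $\gamma_i$ equal $1$, and then $\|\sum_iX^1_i\|\geq\sqrt m/2$.

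Take $N$ independent copies of each model, with $m$ maximal subject to $4mN\leq d$, and add unused coordinates. Then $m$ has order $\ln d/\ln\ln d$. The first sum has norm at least $\sqrt m/2$ with probability at least $1-1/e$, and the Theorem follows.
\end{proof}

\begin{proof}[of Lemma \ref{lem:matchings}]
Colour the edges of $K_{m,m}$ independently and uniformly with $\nu$ colours. An edge set with $\partial F=\emptyset$ is an edge-disjoint union of cycles, and there are at most $m^t$ cycles of length $t$. So the expected number of such sets within $k$ given colours is at most
$$\prod_{\text{cycles }Q}\big(1+(8m)^{-|Q|}\big)\leq\exp\Big(\sum_{t\geq4}8^{-t}\Big)<2.$$
With probability at least $3/4$, this number is at most $8\nu^k$ for every choice of $k$ colours.

Delete every edge that touches another edge of its own colour. Each edge is deleted with probability at most $2m/\nu\leq1/4$, so at least half of the edges survive with probability at least $1/2$. Fix a colouring with both properties, and let $E_i$ be the surviving edges of colour $i$.

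The sets $F$ within $k$ given matchings and with a given $\partial F$ form a coset of those with $\partial F=\emptyset$. Hence at most $\nu^k\cdot\nu^{2k}\cdot8\nu^k$ sets $F$ occur in the statement. Let $\sC_i$ be generated by the constant $-1$ and $r$ independent uniform elements of $\{\pm1\}^{E_i}$. A given pair $(F,i)$ violates the conclusion with probability at most $2^{-r}$, and $8\nu^{4k+1}2^{-r}<1$.
\end{proof}

\section{Rademacher and Gaussian series}\label{sec:series}

A scalar coefficient can only change all signs of a matching together, so we must use smaller matchings. In this section edges are coloured, and $\partial F$ consists of the vertices of odd degree in $F$ {\em and} the colours used an odd number of times in $F$. The passage from expansion to local consistency below is the standard one for parity equations \cite{Grigoriev,Schoenebeck,AtseriasDawar}. The use of commuting random matrices to make $\sigma_*$ small comes from \cite[Section 8]{BBvH}.

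\medskip
\begin{proof}[of Theorem \ref{thm:series}]
We rely on the following lemma.

\begin{lemma}\label{lem:xor}
There is a universal $C_0$ with the following property. Let $\Delta\geq3$, let $m/\Delta$ be a power of $2$, put $T\equiv\lceil k\ln(2m)\rceil$, and assume $m\geq C_0\Delta^2T$. Then there is a bipartite graph with $m$ vertices on each side, maximum degree at most $\Delta$ and at least $\Delta m/2$ edges, partitioned into matchings (colours) $E_1,\dots,E_m$, such that:
\begin{enumerate}
\item[(i)] no $F$ with $1\leq|F|\leq2T$ has $\partial F=\emptyset$;
\item[(ii)] no $F$ with $T<|F|\leq2T$ has $|\partial F|\leq k$;
\item[(iii)] sets of $a$ and $a'$ vertices on opposite sides span at most $\Delta aa'/m+2\sqrt{\Delta aa'}$ edges.
\end{enumerate}
\end{lemma}

Set
$$\Delta\equiv\left\lfloor\frac{c_0\sqrt{\ln d/k}}{\ln\ln d}\right\rfloor,\qquad N\equiv\lceil2\ln^2d\rceil,$$
and choose $m$, with $m/\Delta$ a power of $2$, between $\ln d/(8\ln\ln d)$ and $\ln d/(4\ln\ln d)$. If $c_0$ is a small universal constant and $d$ is large, the Lemma applies and $4m(2N)^m<d$.

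Given signs $b$ on the edges, let $B_i^b$ be the $m\times m$ matrix with entries $b(uv)$ on $E_i$ and zero elsewhere. Let
$$H_i^b\equiv\sum_{uv\in E_i}b(uv)(f_uf_v^*+f_vf_u^*).$$
For $\alpha,\beta\leq N$, let $P^i_{\alpha\beta}$ act as $e_\alpha e_{N+\beta}^*+e_{N+\beta}e_\alpha^*$ on the $i$-th factor of $(\R^{2N})^{\otimes m}$ and as the identity on the others. Our coefficients are
$$A^b_{i,\alpha,\beta,s}\equiv\frac{s}{\sqrt{2N\Delta}}\;H_i^b\otimes P^i_{\alpha\beta}\qquad(s=\pm1),$$
and $Z^b$ denotes the corresponding series.

{\em Variances.} The squares of the coefficients add up to $\Delta^{-1}\sum_u\deg(u)f_uf_u^*\otimes I$, so $1/2\leq\sigma^2\leq1$. Expanding along the $i$-th factor and using Cauchy--Schwarz gives $\sum_{\alpha,\beta}|(x,(I\otimes P^i_{\alpha\beta})y')|^2\leq2|x|^2|y'|^2$. Taking $y'=(H^b_i\otimes I)y$ and summing over $i$ and $s$, we find $\sigma_*^2\leq2/N\leq1/\ln^2d$. Add one more coordinate and one more coefficient, equal to $1/\ln d$ on that coordinate and zero elsewhere. This makes $\sigma_*=1/\ln d$. It cannot lower the expected norm, and it raises it by at most $1$. We then add unused coordinates to reach dimension $d$.

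{\em Indistinguishability.} We compare $b\equiv1$ with an arbitrary $b$. There is one site for each vertex $u$, consisting of all coordinates $(u,s,w)$ with $w\in\{1,\dots,2N\}^m$. There is one site for each colour $i$, consisting of all labels $(i,\alpha,\beta,s)$ and their outcomes. A sign function $h$ on a set $W$ of at most $k$ vertices and colours defines a local map, which multiplies $s$ by the value of $h$ at the site. Call it admissible if
$$h(\partial F)=b(F)\quad\mbox{for all }F\in\sF_W\equiv\{F:|F|\leq T,\ \partial F\subset W\}.$$
The empty map is admissible by (i), and (a) is clear. Taking $F=\{uv\}\subset E_i$ gives $h(i)h(u)h(v)=b(uv)$ whenever $i,u,v\in W$, which is (c).

For (b), let $W'=W\cup\{p\}$. By (ii), $\sF_{W'}$ is closed under symmetric difference. If $\sF_{W'}=\sF_W$, choose $h(p)$ freely. Otherwise pick $F_0\in\sF_{W'}$ with $p\in\partial F_0$, and choose $h(p)$ so that $h(\partial F_0)=b(F_0)$. Every other $F\in\sF_{W'}\setminus\sF_W$ has $F\triangle F_0\in\sF_W$, so its equation holds as well.

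{\em Norms.} We have $Z^b=\Delta^{-1/2}\sum_iH_i^b\otimes\hat G_i$. Here $\hat G_i$ acts on the $i$-th factor as the Hermitian dilation of the $N\times N$ matrix $G_i$ with entries $(\eps_{i,\alpha,\beta,+1}-\eps_{i,\alpha,\beta,-1})/\sqrt{2N}$. The $\hat G_i$ act on different factors, and their extreme eigenvalues are $\pm\|G_i\|$. Diagonalizing them and using convexity gives
\begin{equation}\label{eq:maxsigns}
\|Z^b\|=\frac1{\sqrt\Delta}\max_{|\eta_i|\leq\|G_i\|}\Big\|\sum_i\eta_iB_i^b\Big\|.
\end{equation}
The $\ell^1$ norm of one row shows that $\E\|G_i\|\geq1/\sqrt2$. For $b\equiv1$, take $\eta_i=\|G_i\|$ and test on constant vectors to obtain
$$\E\|Z^1\|\geq\frac1{m\sqrt\Delta}\sum_i|E_i|\,\E\|G_i\|\geq\frac{\sqrt\Delta}3.$$
This is the first estimate in the Theorem.

Now choose $b$ uniformly at random. Fix $\eta\in\{\pm1\}^m$ and $x,y\in\{0,\pm1\}^m$, with supports of sizes $a,a'$ spanning $e$ edges. The event
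$$\Big|\sum_i\eta_i\,(y,B_i^bx)\Big|>4\sqrt{\Delta aa'}$$
is impossible unless $e>4\sqrt{\Delta aa'}$. In that case (iii) gives $e\leq2\Delta aa'/m$, so the event has probability at most $2\exp(-4m)$. There are $18^m$ triples $(\eta,x,y)$, so some $b$ avoids all these events. For this $b$, Proposition~\ref{prop:flat}, convexity and (\ref{eq:maxsigns}) give
$$\|Z^b\|\leq4(1+\ln m)\max_i\|G_i\|.$$
The usual net argument gives $\P(\|G_i\|>C+s)\leq\exp(-cNs^2)$ for $s\geq0$. Since $N\geq\ln m$, we have $\E\max_i\|G_i\|\leq C$, and the second estimate follows.
\end{proof}

\begin{proof}[of Lemma \ref{lem:xor}]
By the theorem of Marcus, Spielman and Srivastava \cite{MSS}, applied to repeated $2$-lifts of $K_{\Delta,\Delta}$, there is a simple $\Delta$-regular bipartite graph with $m$ vertices on each side whose eigenvalues, apart from one copy each of $\pm\Delta$, are at most $2\sqrt\Delta$ in absolute value. The expander mixing lemma gives (iii). Colour the edges independently and uniformly with $m$ colours.

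Put $\rho\equiv m/\Delta^2\geq C_0T$. Counting closed walks shows that there are at most $2\Delta^t+32m\Delta^{t-2}\leq34\rho\Delta^t$ cycles of length $t\geq4$. For $0<\theta\leq1/2$, give an edge set $F$ the weight $(\theta/\Delta)^{|F|}$. The cycles have total weight at most $68\rho\theta^4$. The paths, including the empty one, have total weight at most $4m$. A set with at most $j$ vertices of odd degree splits into cycles and at most $j/2$ paths. So the number of such sets with $t$ edges is at most
$$(\Delta/\theta)^t\,(4m)^{j/2}\exp(68\rho\theta^4).$$

If at most $j$ colours occur an odd number of times among $t\leq m$ given edges, then at least $(t-j)/2$ of these edges repeat the colour of an earlier one. This has probability at most
$$2^t(t/m)^{(t-j)/2}\leq2^t\,m^{j/2}\,(t/m)^{t/2}.$$

For $1\leq t\leq2T$, take $\theta\equiv20\sqrt{t/\rho}$. If $C_0$ is large, then $\theta\leq1/2$ and $68\rho\theta^4\leq t\ln2$. Multiplying the two bounds, we see that the expected number of $F$ with $|F|=t$ and $|\partial F|\leq j$ is at most $(2m)^j5^{-t}$. The choices $j=0$ and $j=k$ show that (i) and (ii) each fail with probability at most $1/4$.

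Finally, delete every edge that touches another edge of its own colour. More than half of the edges are lost with probability at most $4\Delta/m\leq1/4$. Properties (i)--(iii) pass to subgraphs, so some colouring meets all the requirements.
\end{proof}

\end{document}
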